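# Photon-starved TV-based Poisson image restoration: thresholding, flux condensation and the role of smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimizers of the Kullback–Leibler divergence plus Total Variation (TV) when the number $n$ of pixels and the number of photons both grow, while the number of photons per pixel tends to zero. We ask whether flux conservation and Huber smoothing, which have little visible effect at high counts, remain immaterial. They do not. The TV model applies a hard threshold to the scene: regions receiving fewer than $1/(\kappa\lambda)$ photons per pixel are erased, where $\lambda$ is the regularization parameter and $\kappa$ depends only on the blur. The flux constraint moves the erased light to the brighter regions. For weaker regularization, above an explicit critical value of $\lambda$, it makes a positive fraction of the flux condense into a false object. Finally, the TV model recovers the scene for some $\lambda$ if and only if the number of photons grows faster than $\sqrt n$. For the smoothed model the corresponding threshold is $\ln n$.

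## 1. Introduction

In astronomy and fluorescence microscopy, images are formed by counting photons, and a fine detector may have many more pixels than there are photons to count. We describe this situation on a periodic grid with $n=N^2$ pixels, identifying images with piecewise constant functions on $\Omega=\mathbb R^2/\mathbb Z^2$. The scene is a function $f\in L^\infty(\Omega)$ with $f\ge0$ and $F=\int f>0$, and $f^N$ is the vector of its pixel averages. The data are independent random variables
$$
y_j\sim \mathrm{Poisson}\big(\rho\,((Af^N)_j+b)\big).
$$
Here $\rho>0$ is the exposure and $b\ge0$ is a constant background. The matrix $A$ is the convolution with a fixed point spread function (PSF) on $\mathbb Z^2$, which is nonnegative, finitely supported and has sum one. This covers denoising, as well as motion, out-of-focus and truncated Gaussian blurs. We set
$$
w=f+b,\qquad W=F+b,\qquad M=\rho n,\qquad Y=\textstyle\sum_jy_j,
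$$
so that the expected number of photons is $WM$.

Let $D_ix=(x_{i+e_1}-x_i,\;x_{i+e_2}-x_i)$ and $TV(x)=\sum_i\|D_ix\|$, with the Euclidean norm. Up to a constant, the restoration problem is
$$
\min_{x\in\mathcal S}\ \sum_j\Big((Ax)_j-y_j\ln\big((Ax)_j+\rho b\big)\Big)+\lambda\,TV(x),\tag{1}
$$
where $\mathcal S$ is either $\mathcal S_1=\{x\ge0\}$ or the flux-conserving set $\mathcal S_2=\{x\ge0:\sum_ix_i=Y-bM\}$. The estimate of $f$ is $v=x/\rho$.

Di Serafino, Landi and Viola [1] solve (1) by their method ACQUIRE, after replacing $TV$ by $TV_\mu(x)=\sum_i\phi_\mu(\|D_ix\|)$, where $\phi_\mu(t)=t$ for $t>\mu$ and $\phi_\mu(t)=(t^2/\mu+\mu)/2$ otherwise. They observed no significant difference between $\mathcal S_1$ and $\mathcal S_2$, and their errors with $TV_\mu$ are close to the best ones obtained with $TV$. Their images have on average more than 100 photons per pixel. We ask whether the flux constraint and the smoothing are still immaterial when
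$$
N\to\infty,\qquad \rho\to0,\qquad M\to\infty .\tag{2}
$$
In this regime the data still determine the scene, since a histogram with slowly shrinking bins converges to $w$.

Problem (1) is a standard model, and its solvability and numerical treatment are well understood [2, 3, 4]. Sharp error bounds for two-dimensional TV denoising concern additive noise [5, 6]. Convergence rates for Poisson data are proved in [7] for an operator that smooths at the scale of the scene, which excludes a blur of a few pixels. The flux constraints of [8] concern the sensing matrix and the normalization of a sparse signal. It is known that unregularized likelihoods produce spikes [9], and that TV does not control point values in the plane; see [10] for TV penalties in density estimation. Spikes also cause degeneracy in graph-based learning with few labels [11]. We are not aware of results identifying the limit of (1) under (2), or the number of photons it needs.

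We obtain the following answers, in terms of two constants $\kappa$ and $m$ determined by the PSF. For denoising, $\kappa=2+\sqrt2$ and $m=1$.

- If $\kappa\lambda\rho\to\beta>0$ and $\lambda/N\to0$, the solution on $\mathcal S_1$ tends to $f$ where $\beta w>1$ and to $0$ where $\beta w<1$. Thus faint regions require *more* regularization. On $\mathcal S_2$ the surviving regions are amplified (Theorem 5).
- If $\lambda\rho\to0$, the flux constraint produces a phase transition at $\lambda_c=mW/(\kappa F)$. Above $\lambda_c$, a fraction $1-\lambda_c/\lambda$ of the flux leaves the photons and forms a diffuse object, whose shape we identify (Theorem 6).
- The TV model needs $M\gg\sqrt n$, even with the best choice of $\lambda$, whereas the smoothed model needs $M\gg\ln n$. Both conditions are also sufficient (Theorems 7 and 8).

The idea that many tiny inclusions leave a capacitary term in the limit comes from homogenization; see Cioranescu and Murat [12] and, for energies with a surface term, Focardi and Gelli [13]. Our selection of rings in Section 3 combines De Giorgi's slicing with Widman's hole filling. The main new difficulty is that the condensate can account for only a fraction $O(\rho)$ of the energy, so the spikes must be removed with relative error $o(\rho)$.

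Section 2 collects the tools, and Section 3 separates an image into spikes and a diffuse part. Section 4 identifies the limits of the restored images, and Section 5 derives the photon requirements. Section 6 contains some final remarks.

## 2. Preliminaries

We assume (2) throughout, possibly along a subsequence of values of $N$. Positive constants $c,C$ do not depend on $N$. The norms $\|\cdot\|_1,\|\cdot\|_2$ are sums over pixels, while integrals are over $\Omega$; thus $\int v=\|x\|_1/M$. Distances on the grid are measured in the maximum norm $|\cdot|$, and $TV(x;B)=\sum_{i\in B}\|D_ix\|$.

We use some standard facts on functions of bounded variation [14]. If $Q$ is a rectangle with aspect ratio at most 2 and $x_Q$ is the mean of $x$ on $Q$, then
$$
\|x-x_Q\|_{\ell^2(Q)}\le C\,TV(x;Q).\tag{3}
$$
Likewise, $\|z\|_2\le C\,TV(z)$ for finitely supported $z$ on $\mathbb Z^2$. A sequence with $\int|v|+TV(v)/N$ bounded is precompact in $L^1$. If $v\to u$ in $L^1$, summation by parts gives $|Du|(\Omega)\le\liminf TV(v)/N$. For smooth $\varphi$ we have $TV(\varphi^N)/N\to\int|\nabla\varphi|$.

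Let $x$ solve (1), and set $r_j=y_j/((Ax)_j+\rho b)$, with $r_j=0$ if $y_j=0$. Since $TV$ is positively homogeneous, the optimality conditions read
$$
\Phi(z):=\theta\|z\|_1+\lambda TV(z)-r^TAz\ge0\quad\text{for all }z\ge0,\qquad \Phi(x)=0.\tag{4}
$$
Here $\theta=1$ for $\mathcal S_1$, and $\theta-1$ is the multiplier of the flux constraint for $\mathcal S_2$. Taking $z$ constant and $z=x$, we get
$$
\|r\|_1\le\theta n,\qquad \theta\|x\|_1+\lambda TV(x)\le Y.\tag{5}
$$
If $Y/M\to W$, it follows in both cases that $\|x\|_1\le CM$ and $0<\theta\le C$.

Next we record three inequalities on square rings. Given an image $x$ and an origin, let
$$
\Gamma_k=\{|i|=k\},\qquad t_k=TV(x;\Gamma_k),\qquad c_k=\max_{\Gamma_k}x .
$$
The ring $\Gamma_k$ is a closed lattice path, and for $k<l$ it is joined to $\Gamma_l$ by $2k+1$ disjoint horizontal segments. Hence
$$
c_k-t_k\le x\le c_k\ \text{ on }\Gamma_k,\qquad |c_k-c_l|\le t_k+t_l+\frac{t_k+\dots+t_{l-1}}{2k+1}.\tag{6}
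$$
The function $z^{(k)}=(x-c_k)_+\mathbf 1_{\{|i|\le k\}}$ vanishes on $\Gamma_k$, and truncation does not increase any difference. Therefore
$$
TV(z^{(k)})\le t_0+\dots+t_k.\tag{7}
$$

The cost of raising the blurred image at one pixel is measured by
$$
\kappa(\nu)=\inf\big\{TV(z)+\nu\|z\|_1:\ z\ge0\text{ finitely supported on }\mathbb Z^2,\ (Az)_0=1\big\},\qquad\nu\ge0 .
$$
This function is concave. We set $\kappa=\kappa(0)$ and $m=\lim_{\nu\downarrow0}(\kappa(\nu)-\kappa)/\nu$.

**Lemma 1.** *We have $\kappa>0$ and $1\le m<\infty$. If $A=I$, then $\kappa=2+\sqrt2$ and $m=1$. Every solution of (1) satisfies*
$$
r_j\le\kappa\lambda+m\theta\quad\text{for all }j.\tag{8}
$$

*Proof.* An admissible $z$ has $TV(z)\ge\max z\ge1$ and $\|z\|_1\ge1$, so $\kappa\ge1$ and $m\ge1$. A minimizing sequence for $\kappa$ is bounded in $\ell^2$. It therefore has a pointwise cluster point $V\in\ell^2$ with $V\ge0$, $(AV)_0=1$ and $TV(V)\le\kappa$.

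Apply (6) and (7) to $V$, and let $U_k=\sum_{l\ge k}t_l$. For large $k$ we have $(Az^{(k)})_0\ge1-c_k$, so that
$$
\kappa(1-c_k)\le TV(z^{(k)})\le\kappa-U_{k+1}.
$$
Letting $l\to\infty$ in (6) gives $c_k\le t_k+U_k/(2k+1)$. Hence, for large $k$,
$$
U_{k+1}\le\kappa c_k\le\kappa(U_k-U_{k+1})+\tfrac12U_k .
$$
Thus $U_k$ and $c_k$ decay geometrically, and $V\in\ell^1$. The competitors $z^{(k)}/(Az^{(k)})_0$ show that $\kappa(\nu)\le\kappa+\nu\|V\|_1$, so $m<\infty$.

Let $A=I$. The pixels on the two negative half-axes contribute at least $2z_0$ to $TV(z)$, and those on the two positive half-axes at least $z_{e_1}+z_{e_2}$. The origin contributes at least $(2z_0-z_{e_1}-z_{e_2})/\sqrt2$. Hence $TV(z)\ge(2+\sqrt2)z_0$. A single pixel attains equality, so $\kappa(\nu)=2+\sqrt2+\nu$.

Finally, translate an admissible $z$ to $j$ and periodize it. This preserves its mass, does not increase its TV and does not decrease $(Az)_j$. By (4) and concavity, $r_j\le\lambda\kappa(\theta/\lambda)\le\kappa\lambda+m\theta$. $\square$

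The next lemma turns convergence of energies into convergence of images. We use the convention $0\cdot\infty=0$.

**Lemma 2.** *Let $\vartheta>0$. Let $h_N:[0,\infty)\to\mathbb R$ be continuous convex functions with $h_N'(t)\ge-1/t$, increasing with $N$ to a limit $h$. Set $g_N(q,t)=\vartheta t+w(q)h_N(t+b)$, and define $g$ from $h$ in the same way. If $v_N\ge0$ and*
$$
\limsup\int g_N(q,v_N(q))\,dq\le\int\min_{t\ge0}g(q,t)\,dq<\infty,
$$
*then the distance of $v_N(q)$ from $\operatorname{argmin}_{t\ge0}g(q,t)$ tends to zero in $L^1$.*

*Proof.* The slope of $g_N(q,\cdot)$ is at least $\vartheta/2$ for $t\ge2w/\vartheta$. Thus its minimum is attained in $[0,2w/\vartheta]$, and
$$
\Delta_N:=g_N(q,v_N)-\min_tg_N(q,t)\ge\tfrac\vartheta2\,(v_N-2w/\vartheta)_+ .
$$
By compactness of that interval, $\min_tg_N$ increases to $\min_tg$. Monotone convergence gives $\int\Delta_N\to0$. Hence $v_N$ is uniformly integrable, and every subsequence has a further one along which $\Delta_N\to0$ a.e. At such a point $q$ the sequence $v_N(q)$ is bounded. Each of its cluster points $t$ satisfies $g_{N'}(q,t)\le\min g(q,\cdot)$ for all $N'$, and so minimizes $g(q,\cdot)$. Vitali's theorem concludes the proof. $\square$

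## 3. Decomposition into spikes and a diffuse part

We first describe the geometry of the photons, which are counted with multiplicity. Let
$$
R=\lceil\rho^{-1/30}\rceil,\qquad \ell=\min\{N,\lceil\rho^{-1/2}R^{1/4}\rceil\}.
$$
Partition the grid into rectangular *cells* $Q$ with sides in $[\ell,2\ell]$. Then $\rho|Q|\to\infty$ and $\rho|Q|\le CR^{1/2}$. Let $\bar w$ be the cellwise average of $Af^N+b$.

A cell is *bad* if its photon count differs from its mean $\rho|Q|\bar w$ by more than $(\rho|Q|)^{3/4}$. A photon is *bad* if it lies in a bad cell or has at least two other photons within distance $4R^6$. All other photons are *good*. Two good photons within distance $R^3/2$ form a *pair*, and the remaining good photons are *singles*. Pairs and singles are called *clusters*.

We call $y$ *typical* if:

- there are at most $\rho^{11/10}M$ bad photons, and the bad cells cover at most $\rho n$ pixels;
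- there are at most $\rho^{3/4}M$ pairs, and $\sum_jy_j\ln y_j\le\rho^{1/2}M$.

**Lemma 3.** *The data are typical with probability tending to one.*

*Proof.* By the formula for Poisson factorial moments, the expected number of photons with two others within distance $4R^6$ is $O(M\rho^2R^{24})=O(M\rho^{6/5})$. Similarly, the expected number of pairs is $O(M\rho R^6)=O(M\rho^{4/5})$, and $\mathbb E\sum y_j\ln y_j\le\mathbb E\sum y_j(y_j-1)=O(M\rho)$.

A cell is bad with probability at most $2\exp(-c(\rho|Q|)^{1/2})$. If $\ell=N$, there is only one cell, and this probability tends to zero. Otherwise it is at most $2\exp(-cR^{1/4})$, and by the Cauchy–Schwarz inequality the expected number of photons in bad cells is $O(M\rho^2)$. Markov's inequality gives the result. $\square$

From now on we consider an arbitrary sequence of typical data. Typicality does not involve $\lambda$, so **$\lambda$ may depend on the data and on $f$**.

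For typical data, $Y/M\to W$. Let $\tilde w$ be, on each cell, the number of singles divided by $\rho|Q|$. Then $\tilde w$ is bounded and $\int|\tilde w-\bar w|\to0$. If $\rho N\ge c$, then $\ell/N\to0$, and therefore
$$
\bar w\to w,\quad\tilde w\to w\ \text{ in }L^2,\qquad \frac1M\sum_jy_j\varphi^N_j\to\int w\varphi\ \text{ for continuous }\varphi.\tag{9}
$$
The last limit also holds when the sum is restricted to singles.

Choose one photon of each cluster $K$ as its center. Set $L=R$ for singles and $L=R^3$ for pairs, and let $B_K$ be the square of radius $L^2$ about the center. For large $N$ these squares are disjoint and do not wrap around the grid.

**Lemma 4.** *For every image $x\ge0$ there are an image $\hat x\ge0$ and spikes $0\le z_K\le x$, supported in $B_K$, with the following properties. Let $z=\sum_Kz_K$, let $T=TV(x)-\sum_KTV(z_K)$, and let $\bar x$ be the cellwise average of $\hat x$. Then, uniformly in $x$:*

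*(a) $TV(\hat x)\le(1+o(1))\,T$ and $\|z_K\|_1\le4R^3\,TV(z_K)$.*

*(b) At each good photon $j$ we have $(Ax)_j\le(Az)_j+\bar x_j+d_j$, where $d_j\ge0$ and*
$$
\sum_{\rm good}d_j\le o(1)\,T+\rho^2\|x\|_1,\qquad \sum_{\rm good}\bar x_j\le\rho\sum_i(\bar w_i+o(1))\,\hat x_i .
$$

*(c) $\|x-z-\hat x\|_1\le CR^{12}\,(T+\rho\|x\|_1)$.*

*Proof.* Fix $K$, take the rings about its center, and set $S_k=t_{k+1}+\dots+t_{L^2}$. If $t_k>L^{-1/2}S_k$ for all $k\in[L,2L]$, then
$$
t_{2L}\le S_{2L-1}\le(1+L^{-1/2})^{-L}\,TV(x;B_K)\le\rho^3\,TV(x;B_K).
$$
So in every case there is $k\in[L,2L]$ such that, with $S=S_k$,
$$
t_k\le L^{-1/2}S+\rho^3\,TV(x;B_K).\tag{10}
$$
Since $\sum_{2L<l\le L^2}1/l\ge\frac12\ln L$, there is also $l\in(2L,L^2]$ with $l\,t_l\le2S/\ln L$. Define $z_K=z^{(k)}$, and set $\hat x=c_l$ on $\{|i|<l\}$. Outside these squares set $\hat x=x$.

By (7), $TV(z_K)\le TV(x;B_K)-S$. Hence $T$ is at least the sum of the numbers $S$ over all clusters, plus the variation of $x$ outside the squares $B_K$. By (6), the differences created between $\Gamma_{l-1}$ and $\Gamma_l$ are at most $t_l$, so
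$$
TV(\hat x;B_K)\le S+Cl\,t_l\le(1+C/\ln R)\,S .
$$
Each row contains at most $4L$ nonzero entries of $z_K$, and each is bounded by the variation along that row. This proves (a).

Let $j$ be a photon of $K$, and let $Q$ be its cell. The pixels contributing to $(Ax)_j$ lie in $\{|i|\le k\}$, so $(Ax)_j\le(Az)_j+c_k$. We may therefore take $d_j=|c_k-c_l|+|c_l-\bar x_j|$. By (6) and (10),
$$
|c_k-c_l|\le CR^{-1/2}S+2\rho^3\,TV(x;B_K).
$$
Moreover, $\hat x=c_l$ on at least $R^2$ pixels of $Q$, so (3) gives $|c_l-\bar x_j|\le C\,TV(\hat x;Q)/R$. A cell contains at most $\rho|Q|(\bar w+o(1))\le CR^{1/2}$ good photons. Summing, and using $TV(x)\le4\|x\|_1$, we obtain both bounds in (b).

Finally, $|x-z-\hat x|$ is at most $\max(c_k,c_l)$ on $\{|i|\le k\}$. By (6) it is at most $CS$ on $\{k<|i|<l\}$, and it vanishes elsewhere. The estimates just proved give
$$
\|x-z-\hat x\|_1\le CR^{12}\sum_K\big(c_l+|c_k-c_l|+S\big)\le CR^{12}\big(\rho\|\hat x\|_1+T+\rho^2\|x\|_1\big).
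$$
Since $\|\hat x\|_1\le\|x\|_1+\|x-z-\hat x\|_1$ and $\rho R^{12}\to0$, (c) follows. $\square$

We call $\hat x$ the *diffuse part* of $x$, and write $\hat v=\hat x/\rho$ and $\bar v=\bar x/\rho$.

## 4. Limits of the restored images

In this section $x$ is any solution of (1).

### 4.1. Hard thresholding

For $0<\beta<\infty$ let
$$
h_\beta(t)=\min_{s\ge0}\{\beta s-\ln(t+s)\}=\begin{cases}-\ln t,&t\ge1/\beta,\\ 1+\ln\beta-\beta t,&0\le t<1/\beta,\end{cases}
$$
and let $h_\infty(t)=-\ln t$. The function $h_\beta$ is convex, decreasing and $\beta$-Lipschitz, and it increases with $\beta$. The limit problem is the minimization of
$$
H(u)=\int\big(u+w\,h_\beta(u+b)\big)+\tau|Du|(\Omega)
$$
over the set $\mathcal U$ of nonnegative $u\in L^1$, with the additional constraint $\int u=F$ in the case of $\mathcal S_2$. The last term is omitted if $\tau=0$.

For $\tau=0$ this problem can be solved pointwise. The minimizers of $\vartheta t+w\,h_\beta(t+b)$ over $t\ge0$ form the interval with endpoints
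$$
u^-_\vartheta=(w/\vartheta-b)_+\mathbf 1_{\{\beta w>\vartheta\}},\qquad u^+_\vartheta=(w/\vartheta-b)_+\mathbf 1_{\{\beta w\ge\vartheta\}} .
$$
For $\mathcal S_1$ we set $\vartheta=1$. For $\mathcal S_2$ we let $\vartheta\in(0,1]$ be the unique number such that $\int u_\vartheta^-\le F\le\int u_\vartheta^+$. It exists and is unique because the two integrals are the one-sided limits of a function of $\vartheta$ that decreases strictly while positive, tends to infinity at $0$, and is at most $F$ at $1$.

**Theorem 5.** *Assume that $\kappa\lambda\rho\to\beta\in(0,\infty]$ and $\lambda/N\to\tau\in[0,\infty)$.*

*(i) If $\tau>0$, then $v$ is precompact in $L^1$, and every cluster point minimizes $H$ over $\mathcal U$.*

*(ii) If $\tau=0$, then the distance of $v$ from $[u^-_\vartheta,u^+_\vartheta]$ tends to zero in $L^1$. In particular, if $\{\beta w=\vartheta\}$ is a null set, then in $L^1$*
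$$
v\to f\,\mathbf 1_{\{\beta w>1\}}\ \text{ for }\mathcal S_1,\qquad v\to(w/\vartheta-b)\,\mathbf 1_{\{\beta w>\vartheta\}}\ \text{ for }\mathcal S_2 .
$$

*Proof.* The assumptions give $\rho N\ge c$, so (9) holds. Up to a constant, the objective divided by $M$ is
$$
J(v)=\int v+\frac\lambda nTV(v)-\frac1M\sum_jy_j\ln\big((Av)_j+b\big).
$$

*Upper bound.* Let $\varphi\in\mathcal U$ be smooth and positive, and let $s=(1/\beta-\varphi-b)_+$. Let $V$ be admissible in the definition of $\kappa$, with $TV(V)\le(1+\varepsilon)\kappa$. Consider
$$
v'=\varphi^N+\sum_jy_j\,s^N_j\,V(\cdot-j).
$$
The sum has integral $O(\rho)$, and it vanishes if $\beta=\infty$. At every photon, $(Av')_j\ge\varphi^N_j+s^N_j-o(1)$. By subadditivity of $TV$ and (9),
$$
\limsup J(v')\le\int\varphi+\tau\int|\nabla\varphi|+\int w\big((1+\varepsilon)\beta s-\ln(\varphi+s+b)\big)=H(\varphi)+O(\varepsilon).
$$
For $\mathcal S_2$, multiplication by a factor tending to one makes $\rho v'$ feasible and preserves this bound.

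Smooth positive functions suffice to attain $\inf_{\mathcal U}H$ in the limit. Indeed, we may replace $u$ by $(1-\delta)u+\delta F$, using convexity, and then mollify, using the Lipschitz continuity of $h_\beta$ on $[\delta F,\infty)$. Thus
$$
\limsup J(v)\le\inf_{\mathcal U}H.\tag{11}
$$

*Lower bound.* By (5), $T\le TV(x)\le CM/\lambda\le C\rho M$. Lemma 4 gives $\|z\|_1=o(M)$, $\|x-\hat x\|_1=o(M)$ and $\sum d_j=o(\rho M)$. By (3), $\|\hat x-\bar x\|_1\le C\ell\,TV(\hat x)=o(M)$. Hence $v$, $\hat v$ and $\bar v$ differ by $o(1)$ in $L^1$.

At pixels with photons that are not singles we use $y_j\ln t\le y_j\ln(y_j/\rho^2)+\rho^2t$. By typicality, these pixels contribute at most $o(M)$ to $\sum_jy_j\ln((Av)_j+b)$.

Fix $0<\beta'<\beta$. For a single $K=\{j\}$ set $s_j=(Az)_j/\rho$. For large $N$ we have $\lambda TV(z_K)\ge\kappa\lambda\rho s_j\ge\beta's_j$. By Lemma 4(b),
$$
\lambda TV(z_K)-\ln\big((Av)_j+b\big)\ge\beta's_j-\ln\big(s_j+\bar v_j+d_j/\rho+b\big)\ge h_{\beta'}(\bar v_j+b)-\beta'd_j/\rho .
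$$
Summing over the singles and dividing by $M$, the right-hand side becomes $\int\tilde w\,h_{\beta'}(\bar v+b)-o(1)$. Since $|h_{\beta'}(t)|\le C(1+\sqrt t)$, the function $h_{\beta'}(\bar v+b)$ is bounded in $L^2$, and (9) allows us to replace $\tilde w$ by $w$. Together with Lemma 4(a), this yields
$$
J(v)\ge\int\big(v+w\,h_{\beta'}(v+b)\big)+\frac\lambda N\,\frac{TV(\hat v)}N-o(1).\tag{12}
$$

*Conclusion.* If $\tau>0$, then $TV(\hat v)/N$ is bounded by (5), which gives precompactness. By (11), (12) and monotone convergence as $\beta'\uparrow\beta$, every cluster point minimizes $H$.

If $\tau=0$, choose $u\in\mathcal U$ with $u^-_\vartheta\le u\le u^+_\vartheta$. Let $\beta'=\beta'_N$ increase to $\beta$ so slowly that (12) remains valid. Since $(\vartheta-1)\int(v-u)\to0$, (11) and (12) give
$$
\limsup\int\big(\vartheta v+w\,h_{\beta'_N}(v+b)\big)\le\int\big(\vartheta u+w\,h_\beta(u+b)\big).
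$$
Lemma 2 proves (ii). $\square$

For example, let $b=0$, $\beta=1/2$ and $\tau=0$, and let $f$ take the values 1 and 3 on two halves of $\Omega$. The restored values are 0 and 3 without the flux constraint, and 0 and 4 with it. Here the constraint doubles the error.

### 4.2. Condensation of the flux

When $\lambda\rho\to0$, the threshold lies above the whole scene. Almost every photon then carries a spike, but the spikes can hold only a limited amount of light. On $\mathcal S_2$ the excess must go elsewhere, much as in Bose–Einstein condensation.

**Theorem 6.** *Assume that $\lambda\rho\to0$, $\lambda\to\lambda_0\in(0,\infty]$ and $M/\sqrt n=\rho N\to\Lambda\in[0,\infty]$. Let $\lambda_c=mW/(\kappa F)$. Then $\|x-z-\hat x\|_1=o(M)$ and $TV(\hat x)=O(\rho M)$.*

*(i) For $\mathcal S_1$, we have $\int\hat v\to0$ and $\limsup\int v\le F\lambda_c/\lambda_0$.*

*(ii) For $\mathcal S_2$, we have*
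$$
\int\hat v\to F\,(1-\lambda_c/\lambda_0)_+ .
$$
*Moreover:*

- *If $\Lambda=\infty$, then $\int(\|w\|_\infty-\bar w)\,\hat v\to0$. For continuous $f$, the diffuse part thus concentrates on the set where $f$ is maximal.*
- *If $0<\Lambda<\infty$, then $\hat v$ is precompact in $L^1$. For each cluster point $u$ and almost every $t\in(0,\operatorname{ess\,sup}u)$, the set $\{u>t\}$ maximizes the Cheeger-type ratio*
$$
\frac{\kappa\Lambda\int_Ef-\operatorname{Per}(E)}{|E|}.
$$
- *If $\Lambda=0$, then $\hat v$ converges in $L^1$ to a constant.*

*Proof.* For each cluster define
$$
G_K=\theta\|z_K\|_1+\lambda TV(z_K)-\sum_jr_j(Az_K)_j,
$$
where the sum runs over the pixels occupied by $K$. Then $G_K\ge\Phi(z_K)\ge0$. The identity $\Phi(x)=0$ becomes
$$
\sum_KG_K+\lambda T+\theta\|x-z\|_1=\sum_{\rm good}r_j(A(x-z))_j+\sum_{\rm bad}r_j(Ax)_j,
$$
with sums over the pixels occupied by good and by bad photons. The last sum is at most the number of bad photons, which is $o(\rho M)$.

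Set $\gamma=\sum_KG_K/(\lambda\rho M)$ and $\eta=\theta/(\lambda\rho)$. We divide by $\lambda\rho M$ and use (8) and Lemma 4(b), noting that $\theta/\lambda$ is bounded. This gives
$$
\gamma+(1-o(1))\frac T{\rho M}+\eta\,\frac{\|x-z\|_1}M\le\Big(\kappa+\frac{m\theta}\lambda\Big)\int(\bar w+o(1))\,\hat v+o(1).\tag{13}
$$
By Lemma 4(c), $\int\hat v\le C+o(1)\,T/(\rho M)$. Hence $T=O(\rho M)$ and $\gamma=O(1)$. The first two assertions now follow from Lemma 4.

*Mass of the spikes.* A pair satisfies $\lambda TV(z_K)\le G_K+2$. By Lemma 4(a), the pairs carry total mass at most $CR^3(\rho+\rho^{3/4})M=o(M)$. For a single $K=\{j\}$ we have $TV(z_K)\ge\kappa(Az)_j$, and (8) gives $G_K\ge\theta(\|z_K\|_1-m(Az)_j)$. Set $\sigma=\sum_{\rm singles}(Az)_j$. Using (5), we obtain
$$
\sigma\le\frac Y{\kappa\lambda},\qquad \|z\|_1\le m\sigma+\frac\gamma\eta M+o(M).\tag{14}
$$
Passing to a subsequence, we may assume that $\eta\to\eta_0\in[0,\infty]$.

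*The case $\eta_0=\infty$.* This is always the case for $\mathcal S_1$. By (13), $\|x-z\|_1=o(M)$, so $\int\hat v\to0$. By (14), $\limsup\int v\le F\lambda_c/\lambda_0$. This proves (i). For $\mathcal S_2$ it forces $\lambda_0\le\lambda_c$, and all the claims in (ii) hold.

*The case $\eta_0<\infty$.* Now $\theta/\lambda\to0$. At a single, $1/r_j=(Ax)_j+\rho b$. By (8), Lemma 4(b), (14) and $\lambda\rho\to0$,
$$
(1-o(1))\frac Y{\kappa\lambda}\le\sum_{\rm singles}\frac1{r_j}\le\sigma+O(\rho M)\le(1+o(1))\frac Y{\kappa\lambda}.
$$
Hence $\kappa\lambda\sigma/Y\to1$. By the Cauchy–Schwarz inequality, $\sum_{\rm singles}r_j\ge(1-o(1))\kappa\lambda Y$. Together with (8), this gives $\sum_{\rm singles}|r_j-\kappa\lambda|=o(\lambda M)$.

We test (4) with $\varphi^N$ and divide by $\lambda M$. For $\varphi=1$ we get $\eta_0\ge\kappa W>0$. If $\Lambda>0$, then by (9), for all smooth $\varphi\ge0$,
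$$
\mathcal E(\varphi):=\Lambda^{-1}|D\varphi|(\Omega)+\int(\eta_0-\kappa w)\varphi\ge0 .\tag{15}
$$
By mollification, (15) extends to nonnegative functions of bounded variation. On the other hand, (13) gives
$$
\gamma+\mathcal E_N\le o(1),\qquad\text{where}\quad \mathcal E_N=\frac1{\rho N}\frac{TV(\hat v)}N+\int(\eta_0-\kappa\bar w)\,\hat v .\tag{16}
$$
We show that $\liminf\mathcal E_N\ge0$, identifying the diffuse part along the way. Note that $TV(\hat v)/N\le C\rho N$.

- If $\Lambda=\infty$, (15) says that $\kappa\|w\|_\infty\le\eta_0$. Hence $\mathcal E_N\ge\kappa\int(\|w\|_\infty-\bar w)\hat v\ge0$, and this integral tends to zero by (16).
- If $0<\Lambda<\infty$, then $\hat v$ is precompact. Along a subsequence converging to $u$ we have $\liminf\mathcal E_N\ge\mathcal E(u)\ge0$, so $\mathcal E(u)=0$ by (16). By the coarea formula, $\mathcal E(\mathbf 1_{\{u>t\}})=0$ for almost every $t>0$, while $\mathcal E(\mathbf 1_E)\ge0$ for every $E$. This is the stated maximality, since replacing $w$ by $f$ changes the ratio by a constant.
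- If $\Lambda=0$, then $\hat v-\int\hat v\to0$ in $L^1$. Since $\int\bar w=W$ and $\eta_0\ge\kappa W$, we get $\liminf\mathcal E_N\ge0$.

It follows from (16) that $\gamma\to0$, so (14) gives $\|z\|_1\le m\sigma+o(M)$.

For the reverse inequality fix $\nu>0$. A single satisfies
$$
\kappa(\nu)(Az)_j\le TV(z_K)+\nu\|z_K\|_1,\qquad \lambda TV(z_K)\le G_K+(\kappa\lambda+m\theta)(Az)_j .
$$
Summing, we get $\nu\|z\|_1\ge(\kappa(\nu)-\kappa)\sigma-o(M)$. Letting $N\to\infty$ and then $\nu\downarrow0$, we conclude that
$$
\frac{\|z\|_1}M\to\frac{mW}{\kappa\lambda_0}=\frac{F\lambda_c}{\lambda_0}.
$$
Since $\|x\|_1/M\to F$, this forces $\lambda_0\ge\lambda_c$ and gives the limit of $\int\hat v$. $\square$

For denoising without background, $\lambda_c=1-1/\sqrt2$. As an example of (ii), suppose that $f$ is continuous with a unique maximizer, that $M\gg\sqrt n$, and that $1\ll\lambda\ll1/\rho$. Then the solution on $\mathcal S_1$ tends to zero, whereas the solution on $\mathcal S_2$ tends to a point source carrying the whole flux.

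## 5. Photon requirements

We say that a sequence of restorations is *consistent* if $v\to f$ in $L^1$.

### 5.1. The TV model

The previous results determine the admissible values of $\lambda$, including the constant in the lower bound.

**Theorem 7.** *Let $\beta_*=\liminf\kappa\lambda\rho$.*

*(i) If $\lambda/N\to0$ and $\beta_*w>1$ a.e. on $\{f>0\}$, then the solutions of (1) are consistent, for both feasible sets.*

*(ii) For $\mathcal S_1$, assume that $f$ is not constant. For $\mathcal S_2$, assume that $\{f=\|f\|_\infty\}$ is a null set. If the solutions are consistent, then $\lambda/N\to0$ and $\beta_*w\ge1$ a.e. on $\{f>0\}$.*

*Under the assumptions on $f$ in (ii), a consistent choice of $\lambda$ exists if and only if $M/\sqrt n\to\infty$.*

*Proof.* Part (i) follows by applying Theorem 5(ii) along subsequences, since $u_1^-=u_1^+=f$.

For (ii), pass to a subsequence along which $\lambda$, $\kappa\lambda\rho$, $\lambda/N$ and $\rho N$ converge in $[0,\infty]$ to $\lambda_0$, $\beta$, $\tau$ and $\Lambda$. We exclude all the other possibilities in turn.

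Suppose that $\lambda_0<\infty$. By (8), $(Ax)_j\ge c$ at every photon. Thus $x$ has mass at least $cM$ on $O(M)=o(n)$ pixels, which contradicts convergence in $L^1$.

Suppose that $\lambda_0=\infty$ and $\beta=0$. For $\mathcal S_1$, Theorem 6 gives $v\to0$. For $\mathcal S_2$ it gives $\hat v\to f$. Then $f$ is constant if $\Lambda=0$, and a multiple of an indicator function if $\Lambda=\infty$. If $0<\Lambda<\infty$, almost all superlevel sets $E$ of $f$ satisfy $\operatorname{Per}(E)\le C|E|$. By the isoperimetric inequality, those that are not null have measure bounded below. In each case $\{f=\|f\|_\infty\}$ has positive measure, a contradiction. Hence $\beta>0$.

Suppose that $\tau=\infty$. By (5), $TV(v)/N\le CN/\lambda\to0$, so $f$ is constant.

Suppose that $0<\tau<\infty$. Then $f$ minimizes $H$ by Theorem 5(i). We use the inequality $h_\beta(t')-h_\beta(t)\le(t-t')/t'$, valid for $0<t'\le t$. For $\mathcal S_1$ and small $\varepsilon>0$, it gives
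$$
H((1-\varepsilon)f)-H(f)\le\frac{\varepsilon^2F}{1-\varepsilon}-\varepsilon\tau|Df|(\Omega)<0 .
$$
For $\mathcal S_2$, let $\psi=(f-t)_+$ with $t$ slightly smaller than $\|f\|_\infty$. The coarea formula and the isoperimetric inequality give
$$
H\Big(f-\psi+\int\psi\Big)-H(f)\le2\int\psi-\tau|D\psi|(\Omega)\le\big(C|\{f>t\}|^{1/2}-\tau\big)|D\psi|(\Omega)<0 .
$$
Both are contradictions.

Therefore $\tau=0$, and Theorem 5(ii) gives $u_\vartheta^-\le f\le u_\vartheta^+$. If $\vartheta<1$, then $u^-_\vartheta>f$ on $\{\beta w>\vartheta\}$, so this set is null. Then $\beta w=\vartheta$ a.e. on $\{f>0\}$, which the assumption for $\mathcal S_2$ excludes. Hence $\vartheta=1$, and $f\le u_1^+$ gives $\beta w\ge1$ a.e. on $\{f>0\}$.

Finally, the conditions in (ii) imply $\rho N=\lambda\rho\cdot N/\lambda\to\infty$. Conversely, if $\rho N\to\infty$, any $\lambda$ with $1/\rho\ll\lambda\ll N$ satisfies (i). $\square$

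In particular, for $M=O(\sqrt n)$ the error does not tend to zero even if $\lambda$ is chosen by comparison with the true image, as in [1].

### 5.2. The smoothed model

We now replace $TV$ by $TV_\mu$ in (1). Let
$$
p_i=\frac{\lambda D_ix}{\max\{\mu,\|D_ix\|\}},\qquad E=\sum_ip_i^TD_ix,\qquad \alpha=\frac{\lambda\rho}{\mu n}.
$$
The optimality conditions are
$$
r^TAz\le\theta\|z\|_1+\sum_ip_i^TD_iz\quad\text{for all }z\ge0,\tag{17}
$$
with equality if $z$ vanishes wherever $x$ does. As in (5), we have $\|r\|_1\le\theta n$ and $\theta\|x\|_1+E\le Y$. Furthermore,
$$
\frac EM=\frac1n\sum_i\min\Big\{\alpha\|ND_iv\|^2,\ \frac\lambda N\|ND_iv\|\Big\}.\tag{18}
$$

**Theorem 8.** *(i) Suppose that $M/\ln n\to\infty$ and that $\mu$ is bounded away from zero. Choose $\lambda$ so that $\alpha=\max\{\rho,(\ln N/M)^{1/2}\}$. Then $\int|v-f|\to0$ in probability, for both feasible sets.*

*(ii) Suppose that $M=O(\ln n)$, that $\mathcal S=\mathcal S_1$, and that $f$ is nonconstant and positive a.e. Then no choice of $\lambda$ and $\mu$ is consistent along typical data.*

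*Proof.* (i) The entries of $\zeta=(y-\mathbb Ey)/M$ are independent, with variance at most $C/(nM)$. Let $D$ be the matrix obtained by stacking the $D_i$. The eigenvalues of $D^TD$ are $4\sin^2(\pi k_1/N)+4\sin^2(\pi k_2/N)$, so its pseudoinverse has trace $O(n\ln N)$. Hence
$$
\mathbb E\Big[\big(\textstyle\sum_j\zeta_j\big)^2+\zeta^T(D^TD)^+\zeta\Big]\le C\ln N/M .
$$
With probability tending to one, it follows that
$$
|\zeta^Tg|\le\varepsilon\Big(\|Dg\|_2+\Big|\int g\Big|\Big)\quad\text{for all }g,\qquad\text{where }\varepsilon=(\ln N/M)^{3/8}.\tag{19}
$$
We argue along any sequence of data satisfying (19). In particular, $Y/M\to W$.

Since $\lambda\mu=\alpha\mu^2M/\rho^2\gg Y\ge E$, all differences satisfy $\|D_ix\|\le\mu$. Then (18) gives $\|Dv\|_2^2\le C/\alpha$. For $\delta>0$, the vector $g=\ln(Av+b+\delta)$ has bounded mean and satisfies $\|Dg\|_2\le C/(\delta\sqrt\alpha)$. Since $\varepsilon/\sqrt\alpha\to0$, (19) gives $\zeta^Tg\to0$. Also, $g$ is bounded in $L^2$, and $Af^N+b\to w$ in $L^2$.

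Let $J_\mu$ be the objective normalized as $J$, after subtracting the constant $\lambda\mu n/2$ from the penalty. The penalty remains nonnegative, so
$$
J_\mu(v)\ge\int\big(Av-w\ln(Av+b+\delta)\big)-o(1).
$$
For smooth positive $\varphi\in\mathcal U$, the normalized penalty of $\varphi^N$ is at most $\frac\alpha2\|D\varphi^N\|_2^2\to0$. Using (19) and arguing as for (11), we get $\limsup J_\mu(v)\le\int(f-w\ln w)$. Let $\delta\downarrow0$ sufficiently slowly. Lemma 2, with $\vartheta=1$ and $h_N(t)=-\ln(t+\delta)$, gives $Av\to f$ in $L^1$. Finally,
$$
\int|Av-v|\le C\|Dv\|_2/N\le C/\sqrt M\to0 .
$$

(ii) Assume that $v\to f$. The vector $z=\min\{x,\rho t\}$ gives equality in (17), and $p_i^TD_iz\ge0$ for all $i$. Hence $\int\min\{v,t\}\le t\|r\|_1/n$. Let $N\to\infty$ and then $t\downarrow0$. Since $f>0$ a.e. and $\|r\|_1\le n$, we obtain
$$
\|r\|_1/n\to1.\tag{20}
$$
Taking $z=x$ gives $\|x\|_1+E=Y-\rho b\|r\|_1$, so $E/M\to W-b-F=0$. If both $\alpha$ and $\lambda/N$ were bounded away from zero along a subsequence, (18) would give $TV(v)/N\to0$, and $f$ would be constant. Thus $\min\{\alpha,\lambda/N\}\to0$.

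Let $k_0\ge1$ bound the radius of the PSF. We test (17) with $z_i=\max_{j:\,y_j>0}\chi(|i-j|)$, where $\chi=1$ on $[0,k_0]$, so that $r^TAz\ge\|r\|_1$. If $\chi$ vanishes beyond $k_0$, the bound $\|p_i\|\le\lambda$ gives
$$
\frac{\|r\|_1}n\le\frac{C(1+\lambda)Y}n\le C\Big(\rho+\frac\lambda N\,\frac MN\Big).
$$
Now let $\chi$ decrease linearly in $\ln|i-j|$, reaching zero at distance $\sqrt N$. Then $\|z\|_1\le CYN$ and $\|Dz\|_2^2\le CY/\ln N$. Since $\|p\|_2^2\le\lambda E/\mu\le\lambda Y/\mu$, we get
$$
\frac{\|r\|_1}n\le C\,\frac MN+C\Big(\frac{\alpha M}{\ln N}\Big)^{1/2}.
$$
The smaller of the two bounds tends to zero, which contradicts (20). $\square$

In part (i) all differences lie in the quadratic range of $\phi_\mu$. The smoothed model succeeds because, at these intensities, it is no longer an approximation of TV.

## 6. Conclusions

When photons are much fewer than pixels, neither the flux constraint nor the smoothing of TV is a minor modeling choice. The TV model erases the parts of the scene below $1/(\kappa\lambda)$ photons per pixel. The flux constraint restores the total intensity but puts it in the wrong place, and above $\lambda_c$ it can create a condensate. Smoothing with a fixed $\mu$ lowers the photon requirement from $\sqrt n$ to $\ln n$.

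These results are asymptotic, and they assume a blur of fixed size in pixels. They give no rates, and they do not apply to the high counts used in the experiments of [1]. We have not determined the limit on the set $\{\beta w=\vartheta\}$ when it has positive measure. The logarithmic lower bound is proved only for $\mathcal S_1$ and for scenes that are positive almost everywhere.
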